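# Moment Thresholds for the Last Iterate of FTRL with the 1/2-Tsallis Entropy in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman divergence from the optimum is a standard measure of last-iterate progress for Follow-the-Regularized-Leader (FTRL). For 1/2-Tsallis-INF with learning rate $\alpha/\sqrt t$, $\alpha<1$, and a unique optimal arm, Zhan, Han and Zhang proved that its mean is $\Theta(t^{-1/2})$. They suggested that its second moment is comparable to the simple regret, and they left the case of several optimal arms open. We determine how far their guarantee extends to higher moments, for every $\alpha>0$ and any number of arms. Suppose that $k$ arms are optimal, with positive mean loss, and let $B_t$ be the divergence from the optimal face. Then $\mathbb E[B_t^q]$ tends to zero for $q<2k$ and equals $\exp(\Theta(2^{t/k}))$ for $q>2k$. The rate $t^{-q/2}$ holds for all $q\le k$, and examples show that this range cannot be enlarged in general. For a unique optimal arm with loss $\ell_*$, the second moment is $\Theta(t^{-1+\alpha^2\mathbb E[\ell_*^2]/4})$. The suggested comparison therefore fails for a unique optimal arm and holds when there are ties.

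## 1 Introduction

The 1/2-Tsallis-INF algorithm of Zimmert and Seldin [3] has order-optimal regret in both stochastic and adversarial bandits. It is FTRL with importance-weighted losses, regularizer $\Psi(p)=-4\sum_i\sqrt{p_i}$ and learning rate $\alpha/\sqrt t$. Its original tuning is $\alpha=2$.

Zhan, Han and Zhang [1] analyzed its sampling distribution $p_t$ at a fixed round, for $\alpha<1$. They showed that the simple regret is $O(1/t)$. When the optimal arm $i_*$ is unique, they also showed that $\mathbb E[D_\Psi(e_{i_*},p_t)]=\Theta(t^{-1/2})$.

Second moments are central to both proofs. The first uses a potential with quadratic growth, and the second uses the estimate $\mathbb E[D_\Psi(e_{i_*},p_t)^2]=O(1)$. In motivating their Lemma 5.1, the authors suggest that this moment is in fact comparable to the simple regret. Their conclusion asks for a Bregman guarantee without uniqueness. These points lead to one question:

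> *For which $q$ does the last iterate converge in $L^q$ in Bregman divergence, and how does the answer depend on the set of optimal arms?*

### 1.1 Contribution

Let $k$ be the number of optimal arms, and let $B_t$ be the Bregman divergence from the face they span to $p_t$. For every $\alpha>0$ and every instance with positive optimal mean loss, we prove the following.

| Order | Behavior of $\mathbb E[B_t^q]$ |
|---|---|
| $0<q\le k$ | $\Theta(t^{-q/2})$ |
| $k<q<2k$ | $O(t^{q/2-k})$, and the exponent is sharp in the worst case if $\alpha^2>8$ |
| $q=2k$ | polynomially bounded, and $\Theta(t^{-1+\alpha^2\mathbb E[\ell_*^2]/4})$ if $k=1$ |
| $q>2k$ | $\exp(\Theta(2^{t/k}))$ |

Thus the Bregman bound of [1] does not hold in $L^2$ on any such instance with a unique optimum. Every moment of order above two grows doubly exponentially. Ties improve integrability, since each further optimal arm raises the critical order by two.

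The face is the right target under ties, because the expected divergence from any single point stays bounded away from zero. We also find the exact range of the Lyapunov method of [1]: its potential has bounded expectation on every instance if and only if $\alpha\le2$.

### 1.2 Related Works

**Last-iterate analysis.** Ito et al. [5] obtained a first-moment Bregman bound with an extra logarithm, which [1] removed. The closest later work is [2], on best-arm identification with $k=1$ and $\alpha<1$. Its Theorem 3.2, combined with [1], gives $\mathbb E[B_t^2]=O(t^{-1+\alpha^2\mu_*/4+\rho})$ for every $\rho>0$, where $\mu_*$ is the optimal mean loss. It also proves an $\Omega(t^{-2-\varepsilon})$ lower bound on the identification error. These results do not decide whether $\mathbb E[B_t^2]=O(1/t)$. Our quadratic test function comes from [1, 2].

**Dynamics and heavy tails.** For two arms, Riou and Honda [4] identify a Markov process limit of the estimated gap and the exact regret constant. The operator in Section 4 is their generator with the sign of the gap reversed. Fan and Glynn [6] show that optimized stochastic bandit algorithms have heavy regret tails, with exponents that add over the better arms. Our dependence on $k$ is analogous. Unstable allocations under ties are studied in [7, 8].

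**Organization.** Section 2 fixes notation and Section 3 states the results. Section 4 presents the two main tools, and Section 5 proves the moment lower bounds. Section 6 concludes. The appendices contain the remaining proofs.

## 2 Preliminaries

### 2.1 The Problem Setting and Notation

There are $d$ arms, and the loss vectors $\ell_t\in[0,1]^d$ are i.i.d. with means $\mu_i$. In round $t$ the learner draws $I_t\sim p_t$, independently of $\ell_t$ given the past, and observes $\ell_{t,I_t}$.

Let $\mu_*=\min_i\mu_i$ and $\Delta_i=\mu_i-\mu_*$. The optimal arms are $\mathcal O=\{1,\dots,k\}$. The set $\mathcal S$ of the other arms is assumed nonempty, and $\Delta=\min_{i\in\mathcal S}\Delta_i$. Define
$$P_t=\sum_{a\in\mathcal O}p_{t,a},\qquad Q_t=1-P_t,\qquad B_t=\min_w D_\Psi(w,p_t),$$
where $w$ ranges over the distributions supported on $\mathcal O$. For $k=1$, $B_t$ is the divergence studied in [1]. The simple regret $\mathrm{Reg}^{\rm sim}_t=\mathbb E[\Delta_{I_t}]$ lies between $\Delta\mathbb E[Q_t]$ and $\mathbb E[Q_t]$. Put
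$$b=\alpha^2/4,\qquad \kappa_a=b\,\mathbb E[\ell_{1,a}^2],\qquad \Gamma=\sum_{a\in\mathcal O}\max\{1,2-\kappa_a\}\ \ge k .$$

**Notation.** $\mathbb E_{t-1}$ denotes expectation given the first $t-1$ rounds, and $x_+=\max\{x,0\}$. The positive constants $c,C$, and those implicit in $O$, $\Theta$ and $\asymp$, may depend on $\alpha$, the instance, and fixed exponents or test functions. They never depend on $t$ or on the history. Estimates involving them are asserted for all $t$ beyond a deterministic threshold.

### 2.2 FTRL Policy

Fix any $\alpha>0$ and let $\eta_t=\alpha/\sqrt t$. The algorithm is
$$p_t=\arg\min_p\ \eta_t\langle p,\hat L_t\rangle+\Psi(p),\qquad \hat L_t=\sum_{s<t}\hat\ell_s,\qquad \hat\ell_{s,i}=\frac{\ell_{s,i}\mathbf 1\{I_s=i\}}{p_{s,i}},$$
with the minimum taken over the simplex. The optimality conditions give a unique $\lambda_t<\min_i\hat L_{t,i}$ such that
$$p_{t,i}=\frac{t}{b z_{t,i}^2}=\frac1{bt\,y_{t,i}^2},\qquad z_{t,i}:=\hat L_{t,i}-\lambda_t,\qquad y_{t,i}:=\frac{z_{t,i}}t. \tag{1}$$
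In particular, $\sqrt{t/b}\le\min_i z_{t,i}\le\sqrt{dt/b}$. With $\xi_t=\lambda_{t+1}-\lambda_t$, the update becomes
$$y_{t+1,i}=\tilde y_{t,i}-\frac{\tilde y_{t,i}+\xi_t}{t+1},\qquad \tilde y_{t,i}:=y_{t,i}+b\,y_{t,i}^2\,\ell_{t,i}\mathbf 1\{I_t=i\}. \tag{2}$$

Lemma A.1 shows that $B_t^2$ is comparable to the odds of playing a suboptimal arm:
$$\tfrac32\sqrt{Q_t/P_t}\le B_t\le2\sqrt{dQ_t/P_t}. \tag{3}$$
Let $m_t=\min_{a\in\mathcal O}y_{t,a}$. By (1), $1\le btm_t^2P_t\le k$. Hence
$$B_t\le C\sqrt t\,m_t\ \text{ always},\qquad B_t\ge c\sqrt t\,m_t\ \text{ if }btm_t^2\ge2k. \tag{4}$$

## 3 Main Results

We first give the upper bounds, then the lower bounds that limit them, and finally some consequences.

### 3.1 Bregman-Divergence Upper Bounds

**Theorem 3.1.** For every $\alpha>0$ and $0<q<2k$,
$$c\,t^{-q/2}\le\mathbb E[B_t^q]\le C\big(t^{-q/2}+t^{q/2-\Gamma}\big).$$
Moreover, $\mathbb E[B_t^{2k}]\le Ct^{-k+\sum_{a\in\mathcal O}\kappa_a}$ and $\mathbb E[Q_t]\asymp1/t$.

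Since $\Gamma\ge k$, all moments of order below $2k$ tend to zero. Those of order $q\le k$ decay as $t^{-q/2}$. Taking $q=1$ extends the rate in [1, Theorem 3.4] to all $k$ and all $\alpha$. The proof is in Appendix C.

### 3.2 Lower Bounds

**Theorem 3.2 (Explosion above order $2k$).** If $\mu_*>0$, then for every $\alpha>0$ and $q>2k$,
$$\log\mathbb E[B_t^q]\asymp2^{t/k}.$$

In particular, there is no polynomially growing $a_t$ such that, for all $t$ and $\delta$, $B_t\le a_t\,\mathrm{polylog}(e/\delta)$ with probability $1-\delta$. Such a bound would make every moment polynomially bounded.

**Theorem 3.3 (Exact second moment).** If the optimal arm is unique, then for every $\alpha>0$,
$$\mathbb E[D_\Psi(e_1,p_t)^2]\asymp t^{\kappa_1-1}.$$

For Bernoulli losses, $\kappa_1=\alpha^2\mu_*/4$. The loss in the exponent of the quadratic estimate of [2] is therefore necessary.

**Theorem 3.4 (The range $q\le k$ is maximal).** Let $\alpha^2>8$, $k\ge1$ and $\varepsilon>0$. There is $\Delta\in(0,1/2]$ with the following property. On the instance with $k$ arms of constant loss $1-\Delta$ and one arm of constant loss $1$,
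$$\mathbb P(B_t\ge c\sqrt t)\ge c\,t^{-k-\varepsilon}.$$

On this instance $\mathbb E[B_t^q]\ge ct^{q/2-k-\varepsilon}$. For $\alpha^2>8$ and $q<2k$, the worst-case exponent of $t$ is thus exactly $\max\{-q/2,\ q/2-k\}$.

**Proposition 3.5 (No single limit point).** If $k\ge2$ and $\mu_*>0$, then $\inf_w\mathbb E[D_\Psi(w,p_t)]\ge c$, where $w$ ranges over all deterministic distributions.

### 3.3 Consequences

The potential of [1] is $g_t(D_t)$, where $D_t=\min_{a\in\mathcal O}\hat L_{t,a}-\min_{i\in\mathcal S}\hat L_{t,i}$ and
$$g_t(x)=\frac{4t^2}{(2\sqrt t-\alpha x)^2}\quad(x<0),\qquad g_t(x)=\frac{(x+\Delta t)^2}{\Delta^2t}\quad(x\ge0).$$
Theorem 3.2 of [1] bounds its expectation uniformly in $t$ when $\alpha<1$.

**Corollary 3.6.**

1. $\mathbb E[B_t^2]\asymp\mathrm{Reg}^{\rm sim}_t$ if and only if $k\ge2$ or $\mu_*=0$.
2. $\sup_t\mathbb E[g_t(D_t)]<\infty$ if and only if $k\ge2$ or $\kappa_1\le1$. This holds on every instance if and only if $\alpha\le2$.
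3. If $k=1$ and $\mu_*>0$, then
$$\mathbb E\big[(\hat L_{t+1,1}/t-\mu_*)^2\big]=\mathrm{Var}(\ell_{1,1})/t+\Theta(t^{\kappa_1-2}).$$

By part 3, when $\kappa_1\ge2$ the algorithm's estimate of the best arm is inconsistent in mean square. This happens although the other arms are played only $O(\log t)$ times in expectation.

## 4 Proof Strategy

By (4), $B_t$ is large only if all $k$ coordinates $y_{t,a}$, $a\in\mathcal O$, are large at once. Our first tool computes the drift of a function of one coordinate. The second brings all the coordinates to a common size.

### 4.1 The generator

Define the weighted gap $\bar\Delta_t=\sum_ip_{t,i}^{3/2}\Delta_i\big/\sum_ip_{t,i}^{3/2}\in[0,1]$. For $a\in\mathcal O$ and $v\in[0,1]$, let
$$\mathcal L_a^v\phi(y)=-(y+\mu_*+v)\phi'(y)+\frac{\mathbb E[\phi(y+by^2\ell_{1,a})]-\phi(y)}{by^2}.$$
Write $\psi_r(y)=(1+y)^r$. For $r\in[1,2]$, call $\phi\in C^2[0,\infty)$ *$r$-regular* if $|\phi^{(j)}|\le C\psi_{r-j}$ for $j=0,1,2$.

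**Lemma 4.1.** Let $\phi$ be $r$-regular and $a\in\mathcal O$. Put $y=y_{t,a}$ and $\zeta=\phi(y_{t+1,a})-\phi(y)$. Then
$$\mathbb E_{t-1}[\zeta]=t^{-1}\mathcal L_a^{\bar\Delta_t}\phi(y)+O\big(t^{-3/2}\psi_r(y)\big).$$
Also $\mathbb E_{t-1}|\zeta|\le C\psi_r(y)/t$, and $|\zeta|\le C\psi_r(y)/t$ on $\{I_t\ne a\}$.

The proof is in Appendix A. Direct computation gives, for any constant $u$ and any $1<r<2$,
$$\mathcal L_a^v\,y=-y-v,\qquad \mathcal L_a^v(y+u)^2=-2(y+v)(y+u)+\kappa_ay^2, \tag{5}$$
$$\mathcal L_a^v\psi_r\le-ry\psi_{r-1}+r(1+y+by^2)^{r-1}\le-r\psi_r+C\psi_{2r-2}. \tag{6}$$
For $r<2$, the jump term $\psi_{2r-2}$ has lower order than the restoring term $\psi_r$. At $r=2$ their orders agree, and the coefficient $\kappa_a$ enters the exponent of $t$.

### 4.2 Repeated squaring

Let $A=\sqrt d\max\{1,b^{-1/2}\}$. Lemma A.2 gives $|\lambda_s|\le As$ for all $s\ge1$, so $|y_{s,i}-\hat L_{s,i}/s|\le A$.

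It follows that $u_s=(1+b)(\hat L_{s,i}/s+A)$ satisfies $u_{s+1}\le u_s^2$ when arm $i$ is pulled, and $u_{s+1}\le u_s$ otherwise. Hence
$$y_{t,i}\le\exp(C2^n)\quad\text{if arm $i$ is pulled at most $n$ times before round $t$.} \tag{7}$$
In particular, all quantities at a fixed round are deterministically bounded.

Now suppose $\mu_*>0$. Call a pull of an optimal arm *heavy* if its loss is at least $\mu_*/2$. A pull is heavy with probability at least $\mu_*/2$. Fix $M\ge\max\{1+3b,\,8/(b\mu_*)\}$. If $x=\hat L_{s,a}/s\ge2A$, then $y_{s,a}\in[x/2,3x/2]$, so a heavy pull in round $s$ gives
$$x^2/M\le\hat L_{s+1,a}/s\le Mx^2. \tag{8}$$

Informally, reaching size $x$ by successive squarings has probability about $x^{-2}$. Doing so for all $k$ arms has probability about $x^{-2k}$, which explains the threshold. However, squaring amplifies any initial imbalance between the arms, while $B_t$ sees only the smallest coordinate. To obtain the exact threshold, we must start from arbitrarily large coordinates with bounded ratios.

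**Lemma 4.2 (Synchronization).** Suppose $\mu_*>0$. There are $Y_0$ and $R$, depending only on $A$ and $M$, such that for every $Y\ge Y_0$ and all sufficiently large $T$,
$$\mathbb P\big(Y\le y_{T,a}\le RY\text{ for all }a\in\mathcal O\big)>0.$$

The proof is in Appendix B.

## 5 Proofs of the Lower Bounds

### 5.1 Proof of Theorem 3.2

Some optimal arm is pulled at most $t/k$ times before round $t$. By (4) and (7), $B_t\le\exp(C2^{t/k})$ on every path. This proves the upper bound.

For the lower bound, put $N=8MR$. Since $q>2k$, we can fix $Y\ge\max\{Y_0,2AN\}$ with
$$\beta:=q\log(Y/N)-2k\log(NY)>0.$$
Fix $T\ge k$ as in Lemma 4.2, and let $n=\lfloor(t-T)/k\rfloor$. Consider the event of that lemma, followed by $n$ cycles of heavy pulls of the arms $1,\dots,k$.

For a given arm $a$, let $x_j=\hat L_{s,a}/s$ at $s=T+jk+a-1$, for $0\le j<n$. Define $x_n$ in the same way, using the estimate after the $n$th pull. Then $x_0\in[Y/4,2RY]$. By (8), $x_j^2/(2M)\le x_{j+1}\le Mx_j^2$ as long as $x_j\ge2A$. Induction gives
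$$2A\le(Y/N)^{2^j}\le x_j\le(NY)^{2^j}.$$

By (1), the heavy pull made from $x_j$ has conditional probability at least $c/(tx_j^2)$. Since $\sum_{j<n}2^{j+1}<2^{n+1}$, the whole event has probability at least
$$e^{-Ct\log t}(NY)^{-2k2^n}.$$
On this event $m_t\ge(Y/N)^{2^n}/t-A$, because the estimates never decrease. By (4),
$$\log\mathbb E[B_t^q]\ge\beta2^n-Ct\log t\ge c\,2^{t/k}.\qquad\square$$

### 5.2 Proof of Theorem 3.3

Write $\kappa=\kappa_1$. Theorem 3.1 gives the upper bound. If $\kappa=0$, it also gives the lower bound, since $B_t^2\ge Q_t$. Assume from now on that $\kappa>0$, so that $\mu_*>0$.

Put $\epsilon=\min\{\kappa,1\}/2$, $r=2-\epsilon$ and $\phi=\psi_2-K\psi_r$, with $K\ge2$ to be chosen. By (5) and (6), uniformly in $v\in[0,1]$,
$$(\mathcal L_1^v+2-\kappa)\psi_2\ge-2\kappa\psi_1,\qquad(\mathcal L_1^v+2-\kappa)\psi_r\le-\tfrac\kappa2\psi_r+C\psi_{r-\epsilon}.$$
Where $\phi>0$, we have $\psi_\epsilon>K$, and therefore $K\psi_{r-\epsilon}\le\psi_r$. Choosing $K$ large gives
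$$(\mathcal L_1^v+2-\kappa)\phi\ge(K\kappa/2-C-2\kappa)\psi_r\ge\psi_r\qquad\text{on }\{\phi>0\}.$$

The function $\phi$ is 2-regular, and $\psi_2=\phi+K\psi_r$. On $\{\phi(y_{t,1})>0\}$, Lemma 4.1 thus yields
$$\mathbb E_{t-1}[\phi(y_{t+1,1})]\ge\Big(1+\frac{\kappa-2}t-\frac C{t^{3/2}}\Big)\phi(y_{t,1})+\Big(\frac1t-\frac{CK}{t^{3/2}}\Big)\psi_r(y_{t,1}).$$
The last term is nonnegative for large $t$. Since $\phi_+\ge\phi$ and $\phi_+\ge0$,
$$\mathbb E[\phi_+(y_{t+1,1})]\ge\Big(1+\frac{\kappa-2}t-\frac C{t^{3/2}}\Big)\mathbb E[\phi_+(y_{t,1})].$$

By Lemma 4.2, $\mathbb E[\phi_+(y_{T,1})]>0$ for all large $T$. Iterating from such a $T$ gives $\mathbb E[\phi_+(y_{t,1})]\ge ct^{\kappa-2}$.

Where $\phi(y)>0$, we have $y\ge1$ and $\phi(y)\le4y^2$. Hence (4) gives $B_t^2\ge ct\,\phi_+(y_{t,1})$, and the theorem follows. $\square$

### 5.3 Proof of Theorem 3.4

We construct a test function for the limiting case $\Delta=0$ and then perturb.

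**One coordinate.** At $\Delta=0$ the operator is
$$\mathcal G\phi(y)=-(y+1)\phi'(y)+\frac{\phi(y+by^2)-\phi(y)}{by^2}.$$
For $0<r<2$,
$$\mathcal Gy^r=y^r\big[-r+b\,h_r(by)\big],\qquad h_r(x)=\frac{(1+x)^r-1-rx}{x^2}.$$
The function $h_r$ is continuous, with limit $r(r-1)/2$ at zero and limit $0$ at infinity. Also $\mathcal Gy=-y$.

Since $b>2$, we can fix $\sigma\in(0,1)$ with $b(1-\sigma)>2$. Let $W(y)=y^{-\sigma}+y^\sigma$. Then $(\mathcal G+1)(yW)=yU$, where
$$U(y)=y^{-\sigma}\big[\sigma+b\,h_{1-\sigma}(by)\big]+y^{\sigma}\big[-\sigma+b\,h_{1+\sigma}(by)\big].$$
Both brackets are bounded. The first has a negative limit at zero, and the second has a negative limit at infinity. So $U\to-\infty$ at both ends.

Consequently, there are $C_0,K_0$ such that $\sum_aU(y_a)\le C_0$ on $(0,\infty)^k$, and $\sum_aU(y_a)\le-1$ whenever $\sum_aW(y_a)\ge K_0$.

**All coordinates.** For $\mathbf y\in(0,\infty)^k$, define
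$$\Pi=\prod_ay_a,\qquad H=\Pi\Big(K-\sum_aW(y_a)\Big),\qquad\mathcal K=\{H\ge0\}.$$
The set $\mathcal K$ is compact in $(0,\infty)^k$. Take $K\ge K_0+(C_0+1)/\varepsilon$. Take it also large enough that $H>0$ on $[Y_0,RY_0]^k$, where $Y_0$ and $R$ are chosen to work for all $\mu_*\ge1/2$. With $\mathcal G_a$ acting on coordinate $a$,
$$\Big(\sum_a\mathcal G_a+k+\varepsilon\Big)H=\Pi\Big[\varepsilon\Big(K-\sum_aW(y_a)\Big)-\sum_aU(y_a)\Big]\ge\Pi\quad\text{on }\mathcal K.$$

For the instance in the theorem, $\mathcal L_a^vH\to\mathcal G_aH$ as $\Delta\to0$, uniformly on $\mathcal K$ and in $v\in[0,\Delta]$. We may therefore fix $\Delta\in(0,1/2]$ and $c_0>0$ such that
$$\Big(\sum_a\mathcal L_a^v+k+\varepsilon\Big)H\ge c_0\quad\text{on }\mathcal K,\text{ for all }v\in[0,\Delta]. \tag{9}$$

**Discrete time.** Suppose $\mathbf y_t=(y_{t,a})_{a\in\mathcal O}\in\mathcal K$. Then $\tilde{\mathbf y}_t$ and $\mathbf y_{t+1}$ lie in a fixed compact box in $(0,\infty)^k$. By (2),
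$$H(\mathbf y_{t+1})=H(\tilde{\mathbf y}_t)-\frac1t\sum_a(\tilde y_{t,a}+\xi_t)\,\partial_aH(\tilde{\mathbf y}_t)+O(t^{-2}).$$
The event $\tilde{\mathbf y}_t\ne\mathbf y_t$ has conditional probability $O(1/t)$. Lemma A.2 then gives
$$\mathbb E_{t-1}[H(\mathbf y_{t+1})]=H(\mathbf y_t)+\frac1t\sum_a\mathcal L_a^{\bar\Delta_t}H(\mathbf y_t)+O(t^{-3/2}).$$

Here $\bar\Delta_t\in[0,\Delta]$, and the margin $c_0$ in (9) absorbs the error. Hence
$$\mathbb E[H_+(\mathbf y_{t+1})]\ge\Big(1-\frac{k+\varepsilon}t\Big)\mathbb E[H_+(\mathbf y_t)].$$
Lemma 4.2 supplies a positive starting value. Since $H_+$ is bounded, $\mathbb P(\mathbf y_t\in\mathcal K)\ge ct^{-k-\varepsilon}$. On this event $B_t\ge c\sqrt t$ by (4). $\square$

## 6 Concluding Remarks

When the optimal mean loss is positive, the critical moment order of the last iterate is twice the number of optimal arms. It does not depend on the learning-rate coefficient, the gaps or the number of suboptimal arms. The explosion above that order comes from extremely rare paths, so it is compatible with the first-moment guarantees of [1].

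Our constants are not explicit, so we do not improve the dependence on $d$ and $\Delta$ in [1]. We also do not determine the exact exponent on each individual instance for $\Gamma<q<2k$, or at $q=2k$ when $k\ge2$.

# Appendix

## A Important Facts

We omit the index $t$ where this causes no confusion.

**Lemma A.1.** Inequality (3) holds.

*Proof.* Expanding the definition gives $D_\Psi(w,p)=2\sum_i(\sqrt{w_i}-\sqrt{p_i})^2/\sqrt{p_i}$. Let $h=\sqrt Q+(1-\sqrt P)^2/\sqrt P$.

For $w$ supported on $\mathcal O$, the bound $p_a\le P$ and the Euclidean triangle inequality give $D_\Psi(w,p)\ge2h$. For $w_a=p_a/P$, Cauchy–Schwarz gives $D_\Psi(w,p)\le2\sqrt d\,h$.

Finally, with $x=\sqrt P$, we have $h\sqrt{P/Q}=x+(1-x)^2/\sqrt{1-x^2}$. This lies between $x+(1-x)^2\ge3/4$ and $1$. $\square$

**Lemma A.2.** For all $t\ge1$, $|\lambda_t|\le At$. For large $t$,
$$|\xi_t|\le C,\qquad\mathbb E_{t-1}[\xi_t]=\mu_*+\bar\Delta_t+O(t^{-1/2}).$$
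The increments $\delta_i=p_{t+1,i}-p_{t,i}$ satisfy
$$\mathbb E_{t-1}[\delta_i]=-\eta_tp_i^{3/2}(\Delta_i-\bar\Delta_t)+O(p_i/t),\qquad\mathbb E_{t-1}[\delta_i^2]\le Cp_i^2/t.$$
Moreover, $|\delta_i|\le Cp_i$ always, and $|\delta_i|\le Cp_i/\sqrt t$ on $\{I_t\ne i\}$.

*Proof.* We have $\sum_iz_{t,i}^{-2}=b/t$ and $z_{t+1,i}=z_i+\hat\ell_i-\xi_t$. By convexity of $z^{-2}$,
$$0>\sum_i(z_{t+1,i}^{-2}-z_i^{-2})\ge-2\sum_iz_i^{-3}(\hat\ell_i-\xi_t).$$
Since $\sum_ip_i^{3/2}\ge d^{-1/2}$, this gives $\xi_t\le p_{I_t}^{1/2}/\sum_ip_i^{3/2}\le\sqrt d$. As $\lambda_1<0$, we get $\lambda_t\le\sqrt d\,t$. Also $\lambda_t\ge-\min_iz_i\ge-\sqrt{dt/b}$, which proves the first claim.

If $\xi_t<0$, every $z_i$ increases. For the arm $j$ with the largest probability,
$$z_j^{-2}-z_{t+1,j}^{-2}\le\frac b{t(t+1)}\le\frac d{t+1}z_j^{-2}.$$
For $t\ge2d$, it follows that $|\xi_t|\le z_{t+1,j}-z_j\le dz_j/t\le C$.

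Put $x_i=(\hat\ell_i-\xi_t)/z_i$. For large $t$ we have $x_i\ge-1/2$, and $|x_i|\le C/\sqrt t$ on $\{I_t\ne i\}$. Also $\mathbb E_{t-1}[x_i^2]\le C/(p_iz_i^2)\le C/t$. From $p_{t+1,i}/p_i=(1+1/t)(1+x_i)^{-2}$ we obtain
$$\delta_i/p_i=-2x_i+O(x_i^2+1/t),\qquad|\delta_i|/p_i\le C\big(\min\{|x_i|,1\}+1/t\big).$$
The second relation gives the three size bounds on $\delta_i$. The first gives
$$\mathbb E_{t-1}[\delta_i]=-\eta_tp_i^{3/2}\big(\mu_i-\mathbb E_{t-1}[\xi_t]\big)+O(p_i/t).$$
Summing over $i$ and using $\sum_i\delta_i=0$ yields the formula for $\mathbb E_{t-1}[\xi_t]$. Substituting it back yields the formula for $\mathbb E_{t-1}[\delta_i]$. $\square$

**Lemma A.3.** Fix an integer $n\ge1$ and let $\rho_0=(Q_{t+1}/Q_t)^n-1$. Then $\mathbb E_{t-1}|\rho_0|\le C/\sqrt t$, and $|\rho_0|\le C/\sqrt t$ on $\{I_t\in\mathcal O\}$. Moreover,
$$\mathbb E_{t-1}[\rho_0]\le\begin{cases}C/t^2,&Q_t\ge1/2,\\(C-c\sqrt{tQ_t})/t,&Q_t<1/2.\end{cases}$$

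*Proof.* Let $\delta=Q_{t+1}-Q_t=\sum_{\mathcal S}\delta_i=-\sum_{\mathcal O}\delta_a$. Apply Lemma A.2 to both expressions. Since $\sum_ip_i^{3/2}(\Delta_i-\bar\Delta_t)=0$ and $\min\{P,Q\}\le2PQ$, we get
$$\mathbb E_{t-1}[\delta]=-\eta_t\bar\Delta_t\sum_{a\in\mathcal O}p_a^{3/2}+O(PQ/t),\qquad\mathbb E_{t-1}[\delta^2]\le CP^2Q^2/t.$$
Also $|\delta|\le CQ$, and $|\delta|\le CQ/\sqrt t$ on $\{I_t\in\mathcal O\}$. Hence $\rho_0=n\delta/Q+O(\delta^2/Q^2)$, and the two size bounds follow.

By convexity,
$$\bar\Delta_t\ge\Delta Q^{3/2}/\sqrt d,\qquad\sum_{a\in\mathcal O}p_a^{3/2}\ge P^{3/2}/\sqrt d. \tag{10}$$
Therefore $t\,\mathbb E_{t-1}[\rho_0]\le CP-c\sqrt{tQ}\,P^{3/2}$. If $Q<1/2$, use $P>1/2$. If $Q\ge1/2$, use $\sup_{P\ge0}(CP-c\sqrt tP^{3/2})=O(1/t)$. $\square$

**Proof of Lemma 4.1.** Write $\tilde y=\tilde y_{t,a}$. If $|f'|\le C\psi_{r-1}$, then (1) and $2r-2\le r$ give
$$\mathbb E_{t-1}|f(\tilde y)-f(y)|\le\frac Ct(1+y+by^2)^{r-1}\le\frac Ct\psi_r(y). \tag{11}$$
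This applies to $\phi$, $\phi'$, $y\phi'$ and $\psi_r$.

By (2) and Lemma A.2, $|y_{t+1,a}-\tilde y|\le C(1+\tilde y)/t$. Taylor's formula gives
$$\phi(y_{t+1,a})=\phi(\tilde y)-\frac{(\tilde y+\xi_t)\phi'(\tilde y)}t+O\Big(\frac{\psi_r(\tilde y)}{t^2}\Big).$$
Together with (11), this proves both bounds on $|\zeta|$.

By (11) and $|\xi_t|\le C$, replacing $\tilde y$ by $y$ in the last two terms costs $O(\psi_r(y)/t^2)$ in conditional expectation. The quantity $\mathbb E_{t-1}[\phi(\tilde y)]-\phi(y)$ is exactly $1/t$ times the jump term of $\mathcal L_a^v\phi(y)$. Inserting the formula for $\mathbb E_{t-1}[\xi_t]$ completes the proof. $\square$

## B Proof of Lemma 4.2

All sampling probabilities are positive. Hence any adaptive prescription of finitely many pulls, in which the optimal pulls are required to be heavy, is followed with positive probability.

Reserve the rounds congruent to $a$ modulo $k$ for arm $a\in\mathcal O$. In such a round we prescribe either a heavy pull of $a$ or a pull of a suboptimal arm. Set
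$$X=(432M^5Y)^{1/2},\qquad Z=4MYT,\qquad R=5M^2.$$
Choose $Y_0\ge2A$ so that $X\ge24AM^2$ whenever $Y\ge Y_0$.

**Initial phase.** Use every round for a heavy pull. The suboptimal estimates stay at zero, so $\lambda_s<0$. A pull of $a$ in round $s$ therefore adds at least $\frac{\mu_*}2\max\{1,b\hat L_{s,a}^2/s\}$ to its estimate.

The first term in the maximum gives $\hat L_{s,a}\ge cs$ for $s>k$. The second then shows that each later pull multiplies $\hat L_{s,a}$ by at least $1+c$. So there is a deterministic $t_1\ge k$, independent of $T$, with $\hat L_{t_1,a}\ge Xt_1$ for all $a\in\mathcal O$. The phase ends at $t_1$.

**Timed moves.** Inequality (8) holds regardless of the other arms, so we now treat each optimal arm separately. Let $L$ be its current estimate. A *move with parameter $x$* waits until the first reserved round $s\ge L/x$ and then makes a heavy pull. Call $x$ *admissible* if $x\ge4A$ and $L/x$ is at least the index of the next round to be played.

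For admissible $x$ we have $L/x\ge k$, so $L/s\in[x/2,x]$. By (8), the new estimate $L'$ satisfies
$$\frac{xL}{2M}\le L'\le MxL,\qquad s+1\le\frac{3L}x\le\frac{6ML'}{x^2}. \tag{12}$$
After this move, every parameter in $[4A,\,x^2/(6M)]$ is admissible.

**Reaching the target.** The parameter $X$ is admissible at time $t_1$, and it remains so after each move with parameter $X$. Each such move multiplies $L$ by a factor in $[3,MX]$. Repeat it until $L\ge6MZ/X^2$.

By (7), at least one move is needed when $T$ is large. At the end, therefore, $L\le6M^2Z/X$. It follows that
$$x:=Z/L\in\big[X/(6M^2),\ X^2/(6M)\big]$$
is admissible. Make one last move with this parameter.

By (12), the final estimate lies in $[Z/(2M),MZ]$. The round $s$ of this move satisfies $s+1\le3Z/x^2\le108M^4Z/X^2=T$. Do not pull the arm again before round $T$. Then $\hat L_{T,a}/T\in[2Y,4M^2Y]$, and so $y_{T,a}\in[Y,RY]$. $\square$

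## C Proof of Theorem 3.1

Let $v_0=\Delta/\sqrt{8d}$. By (10), $\bar\Delta_t\ge v_0$ on $\{Q_t\ge1/2\}$. The next lemma shows that the decay exponents of the optimal arms add on this event.

**Lemma C.1.** For each $a\in\mathcal O$, let $\phi_a$ be nondecreasing and $r_a$-regular. Assume that $\phi_a\ge c\psi_{r_a}$ and $\mathcal L_a^{v_0}\phi_a\le-\gamma_a\phi_a$ for some real $\gamma_a$. Put $F_t=\prod_a\phi_a(y_{t,a})$ and $\gamma=\sum_a\gamma_a$. Then
$$\mathbb E[F_t;\,Q_t\ge1/2]\le Ct^{-\gamma}.$$

*Proof.* Let $\rho_a=\phi_a(y_{t+1,a})/\phi_a(y_{t,a})-1$. By Lemma 4.1, $\mathbb E_{t-1}|\rho_a|\le C/t$, and $|\rho_a|\le C/t$ unless $I_t=a$. Only one arm is pulled, so $\mathbb E_{t-1}[F_{t+1}]\le(1+C_1/t)F_t$ for some $C_1$. Thus $\mathbb E[F_t]\le Ct^{C_1}$.

Fix an integer $n\ge C_1+|\gamma|+1$. Let $V_t=F_tQ_t^n$, and take $\rho_0$ from Lemma A.3.

Let $J\subseteq\mathcal O\cup\{0\}$ have at least two elements. On $\{I_t=a\}$ with $a\in\mathcal O$, the product $\prod_{j\in J}|\rho_j|$ is at most $C(|\rho_a|+1/t)/\sqrt t$. On $\{I_t\in\mathcal S\}$, it is at most $C(|\rho_0|+1/t)/t$. Its conditional expectation is therefore $O(t^{-3/2})$. Expanding the product gives
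$$\frac{\mathbb E_{t-1}[V_{t+1}]}{V_t}=1+\mathbb E_{t-1}[\rho_0]+\sum_{a\in\mathcal O}\mathbb E_{t-1}[\rho_a]+O(t^{-3/2}).$$

Fix a large $K$, and apply Lemmas 4.1 and A.3 in three regions.

- If $Q_t\ge1/2$, then $\mathcal L_a^{\bar\Delta_t}\phi_a\le\mathcal L_a^{v_0}\phi_a$. The ratio is at most $1-\gamma/t+Ct^{-3/2}$.
- If $K/t\le Q_t<1/2$, the ratio is at most $1+(C-c\sqrt K)/t\le1-\gamma/t$.
- If $Q_t<K/t$, the ratio is at most $1+C/t$, and $V_t\le(K/t)^nF_t$.

Consequently,
$$\mathbb E[V_{t+1}]\le(1-\gamma/t+Ct^{-3/2})\,\mathbb E[V_t]+Ct^{C_1-n-1}.$$
So $u_t=t^\gamma\mathbb E[V_t]$ satisfies $u_{t+1}\le(1+Ct^{-3/2})u_t+Ct^{-2}$, and it is bounded. On $\{Q_t\ge1/2\}$ we have $F_t\le2^nV_t$, which proves the lemma. $\square$

**The region $Q_t\ge1/2$.** We use two test functions.

- By (5), $\phi_a=(y+v_0)^2$ meets the hypotheses with $r_a=2$ and $\gamma_a=2-\kappa_a$.
- For $1<r<2$, (6) shows that $(\mathcal L_a^{v_0}+1)\psi_r$ is bounded above. Also $(\mathcal L_a^{v_0}+1)y=-v_0$. For small $\theta>0$, the function $\phi_a=y+\theta\psi_r$ therefore meets the hypotheses with $r_a=r$ and $\gamma_a=1$.

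Given $q<2k$, fix $r\in(1,2)$ with $rk\ge q$. For each arm, choose the function with the larger $\gamma_a$. Then $\gamma=\Gamma$ and $F_t\ge c(1+m_t)^q$. Lemma C.1 and (4) give
$$\mathbb P(Q_t\ge1/2)\le Ct^{-\Gamma}\le Ct^{-k},\qquad\mathbb E[B_t^q;\,Q_t\ge1/2]\le Ct^{q/2-\Gamma}. \tag{13}$$
Choosing the quadratic function for every arm gives, in the same way,
$$\mathbb E[B_t^{2k};\,Q_t\ge1/2]\le Ct^{-k+\sum_a\kappa_a}.$$

**The region $Q_t<1/2$.** Apply Lemma A.3 with $n=k$. For large $K$, we have $\mathbb E_{t-1}[\rho_0]\le-(k+1)/t$ when $K/t\le Q_t<1/2$. Elsewhere it is at most $C/t$. With (13), this gives
$$\mathbb E[Q_{t+1}^k]\le\Big(1-\frac{k+1}t\Big)\mathbb E[Q_t^k]+Ct^{-k-1}.$$
By induction, $\mathbb E[Q_t^k]\le Ct^{-k}$. For $q\le2k$, (3) and Jensen's inequality give
$$\mathbb E[B_t^q;\,Q_t<1/2]\le C\,\mathbb E[Q_t^{q/2}]\le Ct^{-q/2}.$$
In particular, $\mathbb E[Q_t]\le C/t$. Adding the two regions proves all the upper bounds.

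**Lower bounds.** We use Jensen's inequality as in [1, Theorem 3.5]. For $i\in\mathcal S$, unbiasedness gives $\mathbb E[y_{t,i}]\le1+A$. By (1) and (3),
$$\mathbb E[B_t^q]\ge\mathbb E[Q_t^{q/2}]\ge(bt)^{-q/2}\,\mathbb E[y_{t,i}^{-q}]\ge ct^{-q/2}$$
for every $q>0$. The case $q=2$ includes $\mathbb E[Q_t]\ge c/t$. $\square$

## D Other Omitted Proofs

### D.1 Proof of Proposition 3.5

The formula in the proof of Lemma A.1 gives $D_\Psi(w,p)\ge\frac12\|w-p\|^2$. It therefore suffices to bound $\nu_t=\mathbb E\|p_t-\mathbb Ep_t\|^2$ from below.

Let $\delta=p_{t+1}-p_t$. Lemma A.2 and $\bar\Delta_t\le\sqrt d\,Q_t$ give $\|\mathbb E_{t-1}\delta\|\le C/t+CQ_t/\sqrt t$. Expanding the variance and using $\mathbb E[Q_t]\le C/t$,
$$\nu_{t+1}\ge\nu_t+\mathbb E\|\delta\|^2-C\sqrt{\nu_t}/t-Ct^{-3/2}.$$

For $a\in\mathcal O$, Lemma A.2 gives $\mathbb E[z_{t+1,a}-z_{t,a}]\le C/\sqrt t$, so $\mathbb E[p_{t,a}^{-1/2}]\le C$. By Markov's inequality, there is $\epsilon>0$ such that $\min\{p_{t,1},p_{t,2}\}\ge\epsilon$ with probability at least $1/2$.

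On that event, a heavy pull of arm 1 has conditional probability at least $\epsilon\mu_*/2$. It increases
$$p_{t,1}^{-1/2}-p_{t,2}^{-1/2}=\sqrt{b/t}\,(\hat L_{t,1}-\hat L_{t,2})$$
by at least $c/\sqrt t$. The left side is Lipschitz on the set where both coordinates are at least $\epsilon/2$, and leaving that set requires $\|\delta\|\ge\epsilon/2$. Hence $\mathbb E\|\delta\|^2\ge c/t$.

By the arithmetic–geometric mean inequality, we conclude that $\nu_{t+1}\ge\nu_t+(c_2-C_2\nu_t)/t$ for some positive $c_2,C_2$. Since $\sum_t1/t$ diverges, $\liminf_t\nu_t\ge c_2/C_2$. $\square$

### D.2 Proof of Corollary 3.6

**Part 1.** By Theorem 3.1, the simple regret is $\Theta(1/t)$, and so is $\mathbb E[B_t^2]$ when $k\ge2$. For $k=1$, apply Theorem 3.3 and note that $\kappa_1=0$ exactly when $\mu_*=0$.

**Part 2.** If $D_t<0$, the suboptimal arm $i$ with the smallest estimate satisfies $p_{t,i}^{-1/2}\le\sqrt d+\sqrt{b/t}\,|D_t|$. Hence $g_t(D_t)\le dtQ_t$.

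If $D_t\ge0$, then $Q_t\ge1/d$ and $D_t\le tm_t$. Hence $g_t(D_t)\le Ct(1+m_t^2)\le C(tQ_t+Q_t/P_t)$.

Conversely, $tm_t\le(D_t)_++\sqrt{dt/b}$ and $g_t(D_t)\ge(D_t)_+^2/t$. With (3) and (4), these bounds give
$$cB_t^2-1\le g_t(D_t)\le C(tQ_t+B_t^2).$$
Since $\mathbb E[Q_t]\le C/t$, the sequence $\mathbb E[g_t(D_t)]$ is bounded exactly when $\mathbb E[B_t^2]$ is. Theorems 3.1 and 3.3 now give the stated criterion.

If $\alpha\le2$, then $\kappa_1\le1$ on every instance. If $\alpha>2$, two arms with constant losses $1-\Delta$ and $1$ have $\kappa_1>1$ for small $\Delta$.

**Part 3.** The variables $\hat\ell_{s,1}-\mu_*$ are martingale differences with conditional variance $\mathrm{Var}(\ell_{1,1})+\mathbb E[\ell_{1,1}^2]\,Q_s/P_s$. By (3) and Theorem 3.3, $\sum_{s\le t}\mathbb E[Q_s/P_s]\asymp t^{\kappa_1}$. Summing the variances and dividing by $t^2$ proves the claim. $\square$
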